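# How small can individualized relaxations be? Box counts for multi-objective relax-and-refine with generic linear objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relax-and-refine method of Eichfelder, Link, Volkwein and Warnow keeps its subproblems small by giving each search zone its own box-based relaxation and by tightening variable bounds. We determine the limit of this idea for generic linear objectives, to leading order in the number $r$ of objectives. We consider real analytic constraints with a linear error bound, each relaxed as given by one convex underestimator per box. For every $r\ge3$, we construct polynomial constraints and an open set of objectives for which some search zone needs $\Omega(\varepsilon^{-\sqrt{2r}/6+7/12})$ boxes at accuracy $\varepsilon$. This holds for all choices of boxes and underestimators and for any amount of bound tightening. Conversely, for every constraint system in the class and almost all objectives, adaptive bisection settles any single search zone with $O(\varepsilon^{-\sqrt{2r}/6-(6r)^{1/3}/3})$ boxes. For three objectives without bound tightening, the optimal exponent is exactly $1/4$.

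**Key Words:** multi-objective optimization, nonconvex optimization, adaptive refinement, bound tightening, lower bounds, cluster problem.

**Mathematics subject classifications (MSC 2020):** 90C11, 90C26, 90C29, 90C60

## 1 Introduction

Relax-and-refine methods solve a mixed-integer nonconvex problem through a sequence of piecewise linear relaxations [3, 10, 15]. Each piece enlarges the mixed-integer linear subproblem, so the number of pieces is a central measure of cost. With several objectives, a single relaxation has to be accurate along the whole efficient set. For $r$ objectives and accuracy $\varepsilon$, this can take $\Omega(\varepsilon^{-(r-1)/2})$ boxes (cf. Remark 3.5).

Eichfelder, Link, Volkwein and Warnow [9], building on [15], therefore attach a separate box-based relaxation to each search zone [14] in the image space. They refine it adaptively and shrink its domain by optimization-based bound tightening (OBBT). Both devices rest on the expectation that only a small part of the feasible set matters for any one zone. Their analysis shows that finitely many refinements suffice [9, Proposition 4.3, Theorem 5.11], but gives no rate. We ask how large the relaxation of the hardest zone has to be.

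Without a nondegeneracy condition, many boxes can be needed already for one objective. We therefore fix the constraints and disregard a null set of linear objectives. For one objective, this removes the difficulty. Minimizers of semialgebraic problems with generic objective have quadratic growth [6, Corollary 4.3]. By the theory of the cluster problem, quadratic growth and second-order relaxations leave only boundedly many boxes of each size near a minimizer [7, 12, 20]. One might hope that individualization carries this behavior over to every search zone.

We show that it does not. Consider real analytic constraints with a linear error bound, and relaxations with one convex underestimator per box for each given constraint. Let $\gamma(r)$ be the infimum of the exponents $\gamma$ such that $O(\varepsilon^{-\gamma})$ boxes per zone suffice for almost all objectives. Let $\gamma_{\mathrm{BT}}(r)$ be the same exponent when unlimited bound tightening is allowed. Our main result, Theorem 5.3, states that
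$$\frac{\sqrt{2r}}6-\frac7{12}\;\le\;\gamma_{\mathrm{BT}}(r)\;\le\;\gamma(r)\;\le\;\frac{\sqrt{2r}}6+\frac{(6r)^{1/3}}3\qquad(r\ge3),$$
and that $\gamma(3)=1/4$. Thus, individualization lowers the exponent from at least $(r-1)/2$ to about $\sqrt{2r}/6$. The upper bound is achieved by the bisection rule and the underestimators of [9]. No other refinement rule, underestimator or tightening strategy improves the leading term.

Earlier quantitative results address different questions. The worst-case iteration bound in [10] is for one objective, and its exponent depends on the dimension of the nonlinearities. The lower bounds in [8] concern the approximation of a function on its whole domain. Hölder-type weak sharp minima in Pareto optimization are studied in [11], whereas counting boxes requires knowing in how many directions each order of growth can occur. We are not aware of previous bounds on the size of individualized relaxations for generic objectives.

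Our proofs borrow from several sources. The example is an unfolding of a degenerate critical point [1] placed at a corner of the domain (cf. [19]), and the position of the search zone supplies the unfolding parameters. For the upper bound, we differentiate with respect to the objective matrix and show that a function space of small dimension is nearly closed under multiplication by the coordinates. This is a quantitative version of arguments for generic projections due to Mather [16] and Ran [17], see also [2]. Those arguments treat exact fibers of smooth manifolds or varieties, while we need approximate sublevel sets of possibly singular sets, uniformly over all zones. The use of tame selections over a set of directions follows an idea of Katz and Rogers [13].

Section 2 defines relaxations, certificates and the two exponents. Section 3 contains the lower bound. In Section 4, we bound the part of the feasible set that is relevant for a zone. Section 5 turns this into a bound on the number of refinements and completes the proof of the main result.

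## 2 Definitions and notations

Inequalities between vectors hold componentwise, $e$ is the all-one vector, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\pi_Jx=x_J$ for the projection onto the coordinates in $J$. Boxes and cubes are closed and axis-parallel.

As in [9], we consider problems
$$\min\ Cx\quad\text{s.t.}\quad x\in P,\quad g_j(x_{\mathcal J_j})\le0\ \text{ for } j\in[p].\tag{MOP}$$
Here, $C\in\mathbb R^{r\times n}$ has rows $c_1^\top,\dots,c_r^\top$ with $r\ge2$. Further, $P=\{x\in X\mid Ax\le b,\ x_I\in\mathbb Z^{|I|}\}$ for a compact box $X\subseteq\mathbb R^n$ with nonempty interior. We put
$$v(x):=\max\{0,g_1(x_{\mathcal J_1}),\dots,g_p(x_{\mathcal J_p})\},\qquad S^\theta:=\{x\in P\mid v(x)\le\theta\},\qquad S:=S^0,$$
and assume $S\ne\emptyset$. A *patch* is the part of $S$ belonging to one integer assignment. A point $z\in\mathbb R^r$ is *utopian* if no $x\in S$ satisfies $Cx<z$.

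**Assumption 2.1** *(i) Each $g_j$ is real analytic on a neighborhood of $\pi_{\mathcal J_j}X$.*

*(ii) There is $\kappa>0$ such that for every $x\in P$ some $x'\in S$ satisfies $\|x-x'\|\le\kappa v(x)$.*

Part (ii) holds, for instance, if the Mangasarian–Fromovitz constraint qualification holds at every point of every patch [18].

**Definition 2.2** *A* box-based relaxation *$\mathcal R$ consists of a box $X^{\mathcal R}\subseteq X$, its* domain*, and, for each $j\in[p]$, a finite cover of $\pi_{\mathcal J_j}X^{\mathcal R}$ by boxes $\mathcal B\subseteq\pi_{\mathcal J_j}X$. Each such box carries a convex function $\mathcal L_{\mathcal B}$ with $\mathcal L_{\mathcal B}\le g_j$ on $\mathcal B$. The set $S^{\mathcal R}$ consists of all $x\in P\cap X^{\mathcal R}$ such that, for each $j$, some box $\mathcal B\ni x_{\mathcal J_j}$ of the $j$-th cover satisfies $\mathcal L_{\mathcal B}(x_{\mathcal J_j})\le0$. The* size *$|\mathcal R|$ is the total number of boxes.*

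This includes the relaxations of [9, Section 5], which use partitions and particular affine underestimators. Their purpose is to prove that a point is utopian, possibly after several rounds of bound tightening.

**Definition 2.3** *A* certificate *for $z\in\mathbb R^r$ is a sequence $\mathcal R_1,\dots,\mathcal R_T$ of box-based relaxations with $X^{\mathcal R_1}=X$ and*
$$\{x\in S^{\mathcal R_i}\mid Cx<z\}\subseteq X^{\mathcal R_{i+1}}\quad\text{for } i\in[T],$$
*where $X^{\mathcal R_{T+1}}:=\emptyset$. Its* size *is $\max_i|\mathcal R_i|$.*

A refinement step satisfies this inclusion because it keeps the domain. So does an OBBT step with an objective cut-off $\hat u\ge z$. We also allow boxes to be discarded or rebuilt at no cost. Without bound tightening, the last relaxation alone is a certificate.

**Definition 2.4** *Let $\sigma_{\mathrm{BT}}(\varepsilon)$ be the least number such that, for every utopian $z$, the point $z-\varepsilon e$ has a certificate of at most this size. Define $\sigma(\varepsilon)$ likewise, allowing only $T=1$.*

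*Let $\gamma(r)$ be the infimum of all $\gamma\ge0$ with the following property: for every constraint system satisfying Assumption 2.1, in any dimension $n$, and for almost all $C\in\mathbb R^{r\times n}$, one has $\sigma(\varepsilon)=O(\varepsilon^{-\gamma})$ as $\varepsilon\to0$. Define $\gamma_{\mathrm{BT}}(r)$ likewise from $\sigma_{\mathrm{BT}}$.*

Clearly, $\gamma_{\mathrm{BT}}(r)\le\gamma(r)$. Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the constraints and on $C$, but not on the zone or the tolerances.

## 3 A search zone that needs many boxes

The position of a zone along the nondominated set has $r-1$ degrees of freedom. In the following example, these can cancel all terms of low degree that a perturbation of the objectives creates. A perturbation therefore moves the degenerate zone but does not remove it.

### The example

Let $\omega:=1/(4r)$. We treat two cases at once.

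* **Case (a).** Let $k\ge1$, $m\ge3$, $r\ge\binom{k+m-1}{k}$ and $W:=[0,\omega]^k$. The map $\mu\colon\mathbb R^k\to\mathbb R^{r-1}$ lists all monomials of degrees $1,\dots,m-1$, followed by zeros.
* **Case (b).** Let $k=1$, $m=4$, $r=3$, $W:=[-\omega,\omega]$ and $\mu(w):=(w,w^2)$.

The variables are $x=(w,y,t,s)$, and $P=X:=W\times[-1,1]\times[-1,1]^{r-1}\times[-2,2]$. The problem is
$$\begin{aligned}\min\ Cx\quad\text{s.t.}\quad&x\in X,\\ &g_1:=y-\|w\|_2^2\le0,\\ &g_2:=\|w\|_2^2-y+\sum_{i=1}^kw_i^m+t^\top\mu(w)-s\le0.\end{aligned}\tag{P}$$
Assumption 2.1 holds with $\kappa=2$. Indeed, given $x\in X$, lower $y$ by at most $v(x)$ to obtain $g_1\le0$. Then raise $s$ by at most $2v(x)$ to obtain $g_2\le0$. The result lies in $X$, since $g_2+s<2$ on $X$.

The matrix $C$ will range over a neighborhood of the matrix $C^0$ given by
$$C^0x:=\Big(s+t_1,\ \dots,\ s+t_{r-1},\ s-\sum_{i=1}^{r-1}t_i\Big)^\top.$$

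**Lemma 3.1** *There is an open neighborhood $\mathcal C$ of $C^0$ such that, for every $C\in\mathcal C$, there are $z^*\in CS$ and $w^*\in W$ with the following properties.*

*(i) If $\theta\ge0$, $\varepsilon>0$, $x\in S^\theta$ and $Cx\le z^*-\varepsilon e$, then $\varepsilon\le6\theta$. In particular, $z^*$ is utopian.*

*(ii) For all small $\varepsilon>0$ and all $w\in W_\varepsilon:=w^*+[0,\varepsilon^{1/m}]^k$, there is a point $x(w)\in X$ with first block $w$ such that*
$$Cx(w)<z^*-\varepsilon e,\qquad g_1(x(w))=(4k+6)\varepsilon,\qquad g_2(x(w))\le0.$$
*Every component of $x(w)$ is an affine function of $(w,\|w\|_2^2)$.*

*Proof.* We shrink $\mathcal C$ finitely often without further mention. Let $M$ consist of the columns of $C$ that belong to $(t,s)$. It is invertible for $C=C^0$, and hence on $\mathcal C$. Thus,
$$Cx=M\big((t,s)+D(w,y)\big)$$
with a linear map $D=(D_t,D_s)$ that tends to zero as $C\to C^0$. The last column $d$ of $M$ satisfies $e/2\le d\le2e$.

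For $C=C^0$, the largest component of $M(t,s)$ is at least $s+\|t\|_1/(2r)$. Hence every nonzero solution of $M(t,s)\le0$ satisfies $s<-\omega\|t\|_1$. By compactness of the unit sphere, this remains true on $\mathcal C$. Since $\|\mu(w)\|\le\omega$ on $W$, we obtain
$$M(t,s)\le0\quad\Longrightarrow\quad s\le t^\top\mu(w)\ \text{ for all } w\in W.\tag{3.1}$$

Write $\hat w:=(w,\|w\|_2^2)$. For $a\in\mathbb R^{r-1}$ and $a_0\in\mathbb R$, consider the polynomial
$$Q(w):=\sum_iw_i^m+(a-D_t\hat w)^\top\mu(w)+D_s\hat w-a_0.$$
We choose $a$, $a_0$ and $w^*$, all tending to zero as $C\to C^0$, such that
$$0\le Q(w)\le2k\|w-w^*\|^m\quad\text{for } w\in W.\tag{3.2}$$

In case (a), put $a_0=0$ and $w^*=0$, and let $a$ cancel all terms of degrees $1,\dots,m-1$. Then $Q-\sum_iw_i^m$ has only terms of degrees $m$ and $m+1$, with coefficients tending to zero. Its absolute value on $W$ is therefore at most $\frac12\sum_iw_i^m$, which gives (3.2).

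In case (b), the coefficients $\beta_4$ of $w^4$ and $\beta_3$ of $w^3$ do not depend on $(a,a_0)$ and tend to $1$ and $0$, respectively. Put $w^*=-\beta_3/(4\beta_4)$ and choose $(a,a_0)$ such that $Q(w)=\beta_4(w-w^*)^4$.

Set $z^*:=M(a,a_0)$. For any $x$, let $(t',s'):=M^{-1}(Cx-z^*)$, that is,
$$(t,s)=(a,a_0)+(t',s')-D(w,y).\tag{3.3}$$
We substitute (3.3) and $(w,y)=\hat w+g_1(x)\,(0,1)$ into $g_2$. This gives
$$g_2(x)+\chi(w)\,g_1(x)=Q(w)+t'^\top\mu(w)-s',\tag{3.4}$$
where $\chi(w):=1+D_t(0,1)^\top\mu(w)-D_s(0,1)$ lies in $[\frac12,2]$ for $w\in W$. Choosing $w=w^*$, $y=\|w^*\|_2^2$ and $(t',s')=0$ yields a feasible point with image $z^*$.

To prove (i), note that $Cx\le z^*-\frac\varepsilon2d$, that is, $M(t',s'+\frac\varepsilon2)\le0$. By (3.1) and (3.2), the right-hand side of (3.4) is at least $\varepsilon/2$. The left-hand side is at most $3\theta$.

To prove (ii), put $y:=\|w\|_2^2+(4k+6)\varepsilon$ and define $(t,s)$ by (3.3) with $(t',s')=(0,-3\varepsilon)$. For small $\varepsilon$, this point lies in $X$. Its image is $z^*-3\varepsilon d<z^*-\varepsilon e$. Finally, (3.2) and (3.4) give $g_2\le2k\varepsilon+3\varepsilon-\frac12(4k+6)\varepsilon=0$. □

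### Count the boxes

A certificate has to remove all points $x(w)$, and only the relaxation of $g_1$ can do so. Because $g_1$ is concave, each box removes few of them.

**Lemma 3.2** *Let $\mathcal B=[w^\ell,w^u]\subseteq\mathbb R^k$ and $y\in\mathbb R$, and let $\mathcal L$ be a convex underestimator of $w\mapsto y-\|w\|_2^2$ on $\mathcal B$. If $w\in\mathcal B$ satisfies $\mathcal L(w)>0$ and $y-\|w\|_2^2\le\eta$, then $w$ is within distance $\sqrt\eta$ of a corner of $\mathcal B$.*

*Proof.* Write $w$ as the mean of a random corner. The $i$-th coordinate of this corner has variance $(w_i-w_i^\ell)(w_i^u-w_i)$. By Jensen's inequality,
$$0<\mathcal L(w)\le y-\|w\|_2^2-\sum_i(w_i-w_i^\ell)(w_i^u-w_i).$$
Thus, each product is less than $\eta$, and one of its factors is less than $\sqrt\eta$. □

Bound tightening allows a certificate to remove the points $x(w)$ in many small portions. The next result shows that this saves at most one of the $k$ dimensions.

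**Theorem 3.3** *Consider (P) with $C\in\mathcal C$. For all small $\varepsilon>0$, every certificate $\mathcal R_1,\dots,\mathcal R_T$ for $z^*-\varepsilon e$ satisfies*
$$\sum_{i=1}^T|\mathcal R_i|=\Omega\big(\varepsilon^{-k(\frac12-\frac1m)}\big)\qquad\text{and}\qquad\max_{i\in[T]}|\mathcal R_i|=\Omega\big(\varepsilon^{-(k-1)(\frac12-\frac1m)}\big),$$
*with constants independent of the certificate and of $T$.*

*Proof.* Put $\rho:=\varepsilon^{1/m}$ and $h:=2\sqrt{(4k+6)\varepsilon}$. Project the boxes that $\mathcal R_i$ uses for $g_1$ to the $w$-space. Let $E_i$ be the union of the cubes of edge length $h$ centered at the corners of these projections. It consists of at most $2^k|\mathcal R_i|$ cubes.

For $w\in W_\varepsilon$, let $i(w)$ be the least $i\in[T]$ with $x(w)\notin X^{\mathcal R_{i+1}}$. For this index, $x(w)\in X^{\mathcal R_i}$, and Definition 2.3 forces $x(w)\notin S^{\mathcal R_i}$. Since $g_2(x(w))\le0$, the point violates the relaxation of $g_1$. Lemma 3.2, applied with $y$ fixed, gives $w\in E_{i(w)}$. Comparing volumes, we get $\rho^k\le2^kh^k\sum_i|\mathcal R_i|$. This is the first claim.

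For the second claim, fix a coordinate $\nu\in[n]$. Let $F_{i,\nu}$ be the set of $w\in W_\varepsilon$ for which $i$ is the least index with $x_\nu(w)\notin\pi_{\{\nu\}}X^{\mathcal R_{i+1}}$. A point outside a box violates the bounds of some coordinate. Hence every $w$ lies in $F_{i(w),\nu}$ for some $\nu$, and
$$W_\varepsilon\subseteq\bigcup_{\nu\in[n]}\bigcup_{i\in[T]}(E_i\cap F_{i,\nu}).\tag{3.5}$$

By Lemma 3.1(ii), $x_\nu(w)$ is a continuous function of $\delta_\nu(w)$, where $\delta_\nu$ is either the Euclidean distance to a point or a linear form with Euclidean unit gradient. Therefore,
$$F_{i,\nu}=W_\varepsilon\cap\delta_\nu^{-1}(H_{i,\nu})$$
with pairwise disjoint Borel sets $H_{1,\nu},\dots,H_{T,\nu}$. They lie in the interval $\delta_\nu(W_\varepsilon)$, whose length is at most $\sqrt k\rho$.

Inside a cube of edge length $h$, a level set of $\delta_\nu$ is part of the boundary of a convex subset of the cube. Its $(k-1)$-dimensional measure is thus at most $2kh^{k-1}$. Since $\|\nabla\delta_\nu\|_2=1$ almost everywhere, the coarea formula gives
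$$\operatorname{vol}(E_i\cap F_{i,\nu})\le2^k|\mathcal R_i|\cdot2kh^{k-1}\operatorname{vol}(H_{i,\nu}).$$
Summing over (3.5) yields $\rho^k\le n\,2^{k+1}k^{3/2}\,h^{k-1}\rho\,\max_i|\mathcal R_i|$, as required. □

### Consequences for the enclosure algorithm

The algorithm [9, Algorithm 1] cannot avoid this zone. It works in a box $B$ with $CS^\theta\subseteq\operatorname{int}(B)$ and maintains finite sets $N\subseteq CS^\theta$, $\tilde N$, $U$ and $L$. We use the following properties from [9, Definitions 3.4 and 3.5, Algorithms 1–3].

1. For $z\in\operatorname{int}(B)$, either $z'\le z$ for some $z'\in N$, or $z<u$ for some $u\in U$.
2. For $z\in\operatorname{int}(B)$, either $z\le\tilde z$ for some $\tilde z\in\tilde N$, or $\ell<z$ for some $\ell\in L$.
3. Each $\tilde z\in\tilde N$ is found in the current search zone, and the current relaxation $\mathcal R$ has no $x\in S^{\mathcal R}$ with $Cx<\tilde z$.
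4. At termination, no $\ell\in L$ and $u\in U$ satisfy $u-\ell>\varepsilon_{\mathrm{encl}}e$.

As explained in [9, Section 6], a domain tightened with a cut-off $\hat u$ is valid only for searches below $\hat u$. We assume that it is used only there.

**Corollary 3.4** *Fix $C\in\mathcal C$ and $B$. Let $\varepsilon:=\varepsilon_{\mathrm{encl}}$ be small and $\theta\le\varepsilon$. Every terminating run of [9, Algorithm 1] on (P), with any box-based relaxations and any refinement and OBBT strategy, uses a relaxation of size $\Omega(\varepsilon^{-(k-1)(1/2-1/m)})$. Without OBBT, it uses one of size $\Omega(\varepsilon^{-k(1/2-1/m)})$.*

*Proof.* Since $z^*\in CS$, the points $z:=z^*-8\varepsilon e$ and $z+\varepsilon e$ lie in $\operatorname{int}(B)$. By Lemma 3.1(i) and property 1, we have $z+\varepsilon e<u$ for some $u\in U$. By properties 2 and 4, $z\le\tilde z$ for some $\tilde z\in\tilde N$. By property 3, the relaxation that produced $\tilde z$, preceded by all relaxations from which it was derived, forms a certificate for $z$. Apply Theorem 3.3. □

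**Remark 3.5** A relaxation shared by all zones can be forced to be much larger. Take $P=X=[0,1]^r$, the constraint $1-\|x\|_2^2\le0$, and $C$ close to the identity. Let $\|x\|_2=1$ and $x\ge e/(2\sqrt r)$. If $x'\in X$ and $Cx'<Cx$, then
$$\|x'\|_2^2-1=(x'+x)^\top C^{-1}(Cx'-Cx)<0.$$
Hence $Cx$ is utopian. A relaxation with domain $X$ that certifies all these points $Cx-\varepsilon e$ must remove all points $x-2\varepsilon C^{-1}e$. They violate the constraint by $O(\varepsilon)$ and fill a fixed-size piece of a sphere. By Lemma 3.2, this takes $\Omega(\varepsilon^{-(r-1)/2})$ boxes.

## 4 The relevant part of the feasible set

We now show that, for generic objectives, no zone is much worse than the one above. For a utopian point $z$, we study the set
$$Z_C(z,\varepsilon):=\{x\in S\mid Cx\le z+\varepsilon e\}.$$

### Definable sets

In this section, $S$ is any nonempty compact set that is definable in an o-minimal structure on the real field. Under Assumption 2.1(i), the feasible set and its patches are definable in the structure of globally subanalytic sets. We use the following standard facts [4, 5].

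* Sets described by first-order formulas in terms of definable sets are definable. Definable sets are Borel sets, and their boundaries are null sets.
* A definable subset of $\mathbb R$ is a finite union of points and intervals. More generally, the members of a definable family have a uniformly bounded number of connected components.
* A definable family of nonempty sets admits a definable selection.
* A definable function on a subset of $\mathbb R^d$ is continuously differentiable on an open set that differs from its domain by a null set.

**Lemma 4.1** *For a definable family of bounded functions $F$ whose domains lie in a fixed cube, there is a constant $K$ such that $\int\|\nabla F\|\le K\sup|F|$ for every member of the family.*

*Proof.* The open sets on which $F$ is continuously differentiable with $\partial_iF>0$ form a definable family. The same holds for $\partial_iF<0$. These sets meet each line parallel to the $i$-th axis in boundedly many intervals. On each interval, the integral of $|\partial_iF|$ is at most $2\sup|F|$. Apply Fubini's theorem. □

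### Exclude large cubes

The next result is the core of the upper bound. It says that flatness in $k$ directions beyond order $m$ requires about one objective for each monomial of degree at most $m$ in $k$ variables.

**Theorem 4.2** *Let $S$ be compact and definable, let $J\subseteq[n]$ with $|J|=k\ge1$, and let $m\ge2$ satisfy*
$$\binom{k+m}{m}>r+k.\tag{4.1}$$
*For almost all $C$, there is a constant $K$ such that, for all utopian $z$ and all $\varepsilon>0$, every cube in $\pi_JZ_C(z,\varepsilon)$ has edge length at most $K\varepsilon^{1/m}$.*

*Proof.* For $\varepsilon,\rho>0$, let $\mathcal M(\varepsilon,\rho)$ be the set of all $C$ for which there are a utopian point $z$ and a point $w^0\in\mathbb R^J$ with
$$w^0+[0,\rho]^J\subseteq\pi_JZ_C(z,\varepsilon).\tag{4.2}$$
These sets form a definable family. The set $\mathcal M$ of all $C$ for which the assertion fails is definable as well. Suppose that it has positive measure. Choose a cube $\mathcal K\subseteq\mathbb R^{r\times n}$ with $\operatorname{vol}(\mathcal M\cap\mathcal K)=2c_0>0$.

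*Step 1: a common scale.* Let $\tau\in(0,1)$ and $C\in\mathcal M$. There are $\varepsilon_i,\rho_i>0$ with $C\in\mathcal M(\varepsilon_i,\rho_i)$ and $\varepsilon_i/\rho_i^m\to0$. Since $S$ is bounded, $\varepsilon_i\to0$. The numbers $(\varepsilon_i/\tau)^{1/m}$ therefore tend to zero and are eventually at most $\rho_i$. Thus, the definable set
$$\{\rho>0\mid C\in\mathcal M(\tau\rho^m,\rho)\}$$
accumulates at zero, and so it contains all small $\rho$. By Fatou's lemma, there is $\rho\in(0,1)$ such that, with $\varepsilon:=\tau\rho^m$, the set $\mathcal U:=\mathcal M(\varepsilon,\rho)\cap\mathcal K$ has volume at least $c_0$.

We show that this is impossible for small $\tau$. For the rest of the proof, all constants are independent of $\tau$, $\rho$ and $C\in\mathcal U$.

*Step 2: a value function with small derivatives.* For $C\in\mathcal U$, select $z(C)$ and $w^0(C)$ satisfying (4.2), definably in $(C,\varepsilon,\rho)$. We may replace $z_i$ by $\min\{z_i,\max_{x\in S}c_i^\top x\}$. This keeps $z$ utopian and does not change $Z_C(z,\varepsilon)$. Since this set is nonempty, $z(C)$ and $w^0(C)$ are then $O(1)$.

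For $w\in\pi_JS$ and $q\in[0,1]^J$, define
$$G(C,w):=\min_{x\in S,\ x_J=w}\ \max_{i\in[r]}\big(c_i^\top x-z_i(C)\big),\qquad\Psi(C,q):=G\big(C,w^0(C)+\rho q\big).$$
We have $\Psi\ge0$ because $z(C)$ is utopian, and $\Psi\le\varepsilon$ by (4.2). Lemma 4.1 gives
$$\int_{\mathcal U}\Big(\|\nabla z(C)\|+\|\nabla w^0(C)\|+\frac1\varepsilon\int_{[0,1]^J}\|\nabla\Psi(C,q)\|\,dq\Big)\,dC=O(1),$$
where $\nabla\Psi$ is the gradient with respect to both arguments. Since $\operatorname{vol}(\mathcal U)\ge c_0$, we can fix $C\in\operatorname{int}(\mathcal U)$ at which the integrand is $O(1)$. We can also require that $z$ and $w^0$ are continuously differentiable near $C$, and that $\Psi$ is continuously differentiable near $(C,q)$ for almost all $q$.

*Step 3: the multiplier identity.* Take such a $q$. Put $w:=w^0(C)+\rho q$, and let $x$ attain the minimum in $G(C,w)$. The function
$$C'\mapsto G(C',w)=\Psi\big(C',(w-w^0(C'))/\rho\big)$$
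is differentiable at $C$. It is bounded above by $\max_i\varphi_i(C')$, where $\varphi_i(C'):=c_i'^\top x-z_i(C')$, with equality at $C'=C$. In every direction, its derivative is therefore at most the largest of the derivatives of the $\varphi_i$. By the separation theorem, its gradient equals $\sum_i\lambda_i\nabla\varphi_i(C)$ for some $\lambda\ge0$ with $\sum_i\lambda_i=1$.

Write $\partial_{i\nu}$ for the derivative with respect to the entry $C_{i\nu}$, and put $\xi(q):=\rho^{-1}\nabla_q\Psi(C,q)$. For $\nu\in J$, we have $x_\nu=w^0_\nu+\rho q_\nu$. The $(i,\nu)$ component of the gradient identity thus reads
$$\rho q_\nu\lambda_i=-w^0_\nu\,\lambda_i+\sum_{i'\in[r]}(\partial_{i\nu}z_{i'})\,\lambda_{i'}-\sum_{\nu'\in J}(\partial_{i\nu}w^0_{\nu'})\,\xi_{\nu'}+\partial_{i\nu}\Psi(C,q).\tag{4.3}$$
We select $\lambda=\lambda(q)$ definably, so that it is measurable. The coefficients of the functions $\lambda_{i'}$ and $\xi_{\nu'}$ on the right-hand side do not depend on $q$ and are $O(1)$. In $L^1([0,1]^J)$, the functions $\partial_{i\nu}\Psi(C,\cdot)$ and $\rho\xi_{\nu'}$ have norm $O(\varepsilon)$.

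*Step 4: counting dimensions.* Let $V\subseteq L^1([0,1]^J)$ be spanned by the $r+k$ functions $\lambda_i$ and $\xi_\nu$. We claim that, for $|\alpha|\le m$, the monomial $(\rho q)^\alpha$ is a combination of these functions with coefficients $O(1)$, up to an error of norm $O(\varepsilon)$.

For $\alpha=0$, this follows from $\sum_i\lambda_i=1$. Now multiply such a representation by $\rho q_\nu\in[0,1]$. The terms $\rho q_\nu\lambda_i$ have the required form by (4.3). The terms $\rho q_\nu\xi_{\nu'}$ and the previous error have norm $O(\varepsilon)$. The claim follows by induction.

Dividing by $\rho^{|\alpha|}\ge\rho^m$, we find $f_\alpha\in V$ with
$$\|q^\alpha-f_\alpha\|_{L^1}=O(\varepsilon/\rho^m)=O(\tau)\qquad\text{for }|\alpha|\le m.$$
By (4.1), there are more such multi-indices than $\dim V$. Hence $\sum_\alpha\beta_\alpha f_\alpha=0$ for some coefficients with $\max_\alpha|\beta_\alpha|=1$. It follows that $\|\sum_\alpha\beta_\alpha q^\alpha\|_{L^1}=O(\tau)$. All norms on the polynomials of degree at most $m$ are equivalent, so the left-hand side is at least a positive constant. This is a contradiction for small $\tau$. □

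For $k=1$, we may take $m=r+1$. Every connected component of $Z_C(z,\varepsilon)$ then has diameter $O(\varepsilon^{1/(r+1)})$. This is the counterpart, for $r$ objectives, of the generic quadratic growth in [6].

### From cubes to coverings

Let $\operatorname{cov}(Y,h)$ be the least number of cubes of edge length $h$ that cover $Y$. The first estimate in the next proof is a form of the classical Vitushkin–Ivanov bound, cf. [21].

**Lemma 4.3** *For a definable family of compact sets $Y\subseteq\mathbb R^l$, there is a constant $K$ with the following property. Let $s_1\ge\dots\ge s_l>0$, and suppose that for no nonempty $J\subseteq[l]$ the set $\pi_JY$ contains a cube of edge length $s_{|J|}$. Then*
$$\operatorname{cov}(Y,h)\le K\prod_{k=1}^l\max\{1,s_k/h\}\quad\text{for all } h>0.$$

*Proof.* We first show that every definable family of compact sets satisfies
$$\operatorname{cov}(Y,h)=O\Big(\sum_{J\subseteq[l]}h^{-|J|}\operatorname{vol}(\pi_JY)\Big),\tag{4.4}$$
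where the term for $J=\emptyset$ is $1$.

Consider a translate of the grid $h\mathbb Z^l$. For each grid cube that meets $Y$, choose a face $F$ of least dimension that meets $Y$, possibly the cube itself. The affine hull $H$ of $F$ is obtained by fixing the coordinates in some set $J$ at a grid point of $\pi_JY$. Since $Y$ misses the relative boundary of $F$, the relative interior of $F$ contains a connected component of $Y\cap H$. Each $H$ therefore accounts for $O(1)$ faces, and each face for at most $2^l$ cubes. Averaged over all translates, the number of grid points in $\pi_JY$ is $h^{-|J|}\operatorname{vol}(\pi_JY)$. This proves (4.4).

Next, we show $\operatorname{vol}(\pi_JY)=O(s_1\cdots s_k)$ by induction on $k=|J|$. Put $Y':=\pi_JY$. By hypothesis, every point of $Y'$ is within distance $s_k$ of $\partial Y'$. The sets $\partial Y'\subseteq Y'$ form a definable family of compact null sets. Applying (4.4) to them, and using the induction hypothesis, gives
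$$\operatorname{vol}(Y')\le(3s_k)^k\operatorname{cov}(\partial Y',s_k)=O\Big(\sum_{i=0}^{k-1}s_k^{k-i}s_1\cdots s_i\Big)=O(s_1\cdots s_k).$$
Inserting these volumes into (4.4) completes the proof. □

Let $m_k$ be the least $m\ge2$ that satisfies (4.1). The sequence $(m_k)$ is nonincreasing, starts with $m_1=r+1$, and is eventually equal to $2$. We define
$$\Gamma(r,l):=\sum_{k=1}^l\Big(\frac12-\frac1{m_k}\Big)>0\qquad\text{and}\qquad\Gamma(r):=\max_{l\ge1}\Gamma(r,l).$$

**Corollary 4.4** *Let $S$ be compact and definable. For almost all $C$, every fixed $K_0\ge1$ and every $\mathcal J\subseteq[n]$ with $1\le|\mathcal J|\le l$, we have*
$$\operatorname{cov}\big(\pi_{\mathcal J}Z_C(z,K_0h^2),h\big)=O\big(h^{-2\Gamma(r,l)}\big),$$
*uniformly over all utopian $z$ and all $h\in(0,K_0]$.*

*Proof.* For $h\le1$, Theorem 4.2 allows us to apply Lemma 4.3 with $s_k=K'h^{2/m_k}$ and a sufficiently large constant $K'$. For $h>1$, use the boundedness of $S$. □

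## 5 Adaptive refinement and the optimal exponent

We return to (MOP) under Assumption 2.1 and put $l:=\max_j|\mathcal J_j|$. In this section, we use the underestimators of [9, Section 5]. On a box $\mathcal B$, let $F$ be the affine least squares fit to the values of $g_j$ at the corners, and set
$$\mathcal L_{\mathcal B}:=F-\max_{\mathcal B}(F-g_j).$$

**Lemma 5.1** *There is a constant $K_1$ such that $g_j-\mathcal L_{\mathcal B}\le K_1h^2$ on every box $\mathcal B\subseteq\pi_{\mathcal J_j}X$ with longest edge $h$.*

*Proof.* Let $T$ be the first-order Taylor polynomial of $g_j$ at a corner. Then $|g_j-T|=O(h^2)$ on $\mathcal B$. The vector of corner values of $F-T$ is an orthogonal projection of that of $g_j-T$. Hence $|F-T|=O(h^2)$ at the corners, and thus on $\mathcal B$. Consequently, both $|g_j-F|$ and the shift are $O(h^2)$. □

To *bisect* a box means to halve its longest edge of least index. The *initial relaxation* has domain $X$ and one box per constraint. Algorithm A treats one search zone with the refinement rule of [9, Algorithm 4], without a lower limit on the edge length.

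> **Algorithm A** Refinement within one search zone
>
> **Input:** $z\in\mathbb R^r$, $\theta\in(0,1]$, and a relaxation $\mathcal R$ obtained from the initial one by bisections
>
> 1. If no $\tilde x\in S^{\mathcal R}$ satisfies $C\tilde x\le z$, return $\mathcal R$. Otherwise, choose any such $\tilde x$.
> 2. If $\tilde x\in S^\theta$, return $\tilde x$.
> 3. If some $x\in S$ satisfies $x_I=\tilde x_I$ and $Cx\le z$, return $x$.
> 4. For each $j$ with $g_j(\tilde x_{\mathcal J_j})\ge\theta$, bisect all boxes of $g_j$ that contain $\tilde x_{\mathcal J_j}$. Go to step 1.

This is the inner loop of [9, Algorithms 2 and 3] without the updates of the bound sets. The one change is that the patch problem in step 3 is always examined before refining. If no feasible point satisfies $Cx\le z$, this change has no effect.

**Theorem 5.2** *Let Assumption 2.1 hold. For almost all $C$, Algorithm A stops after $O(\theta^{-\Gamma(r,l)})$ iterations and adds $O(\theta^{-\Gamma(r,l)})$ boxes. The constants are independent of the input and of the choices in step 1.*

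*Proof.* There are finitely many patches. For almost all $C$, Corollary 4.4 therefore applies to each nonempty one.

Consider an iteration that reaches step 4. Choose $j$ with $g_j(\tilde x_{\mathcal J_j})=v(\tilde x)$ and a box $\mathcal B\ni\tilde x_{\mathcal J_j}$ of $g_j$ with $\mathcal L_{\mathcal B}(\tilde x_{\mathcal J_j})\le0$. We charge the iteration to $(j,\mathcal B)$. This box is bisected, so no pair is charged twice. If $h$ is its longest edge, Lemma 5.1 gives
$$\theta<v(\tilde x)\le K_1h^2.\tag{5.1}$$

Fix $j$. The boxes obtained from $\pi_{\mathcal J_j}X$ by exactly $i$ successive bisections are translates of each other and have disjoint interiors. Let $h_i$ be their longest edge. Then $h_{i+l}\le h_i/2$. Each of their edges either has its original length or has length at least $h_i/2$. Hence any set of diameter $O(h_i)$ meets only $O(1)$ of these boxes.

There are only $O(1)$ boxes with $\kappa K_1h^2\ge1$. For any other charged box, Assumption 2.1(ii) and (5.1) yield $x\in S$ with
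$$\|x-\tilde x\|\le\kappa K_1h^2<1.$$
Thus, $x_I=\tilde x_I$ and $Cx\le z+O(h^2)e$. Since step 3 failed, $z$ is utopian for the patch containing $x$. We apply Corollary 4.4 to all patches for which $z$ is utopian. It shows that, for given $h$, all such points $x_{\mathcal J_j}$ lie in $O(h^{-2\Gamma(r,l)})$ cubes of edge length $h$. The charged box is within distance $O(h)$ of one of these cubes.

Consequently, $O(h_i^{-2\Gamma(r,l)})$ boxes of generation $i$ are charged. By (5.1), only generations with $h_i^2>\theta/K_1$ occur. Summing the geometric series, and then over $j$, bounds the number of iterations. A point lies in at most $2^l$ boxes of a partition, so each iteration adds at most $p2^l$ boxes. □

In particular, if each search zone starts from the initial relaxation, then no relaxation has more than $O(\theta^{-\Gamma(r)})$ boxes. This exponent is independent of the number of variables and of the degrees of the constraints. Theorem 5.2 does not bound the number of boxes that accumulate when relaxations are inherited from zone to zone.

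We can now combine the two bounds.

**Theorem 5.3** *For every $r\ge3$, the exponents of Definition 2.4 satisfy*
$$\frac{\sqrt{2r}}6-\frac7{12}\;\le\;\gamma_{\mathrm{BT}}(r)\;\le\;\gamma(r)\;\le\;\Gamma(r)\;\le\;\frac{\sqrt{2r}}6+\frac{(6r)^{1/3}}3.$$
*In particular, both are $\sqrt{2r}/6+O(r^{1/3})$ as $r\to\infty$. Moreover, $\gamma(3)=1/4$.*

*Proof.* Let $k\ge1$ be maximal with $\binom{k+2}2\le r$. Then $(k+\frac52)^2>(k+2)(k+3)>2r$. Apply Theorem 3.3 in case (a) with $m=3$. Since $\mathcal C$ is open, it gives
$$\gamma_{\mathrm{BT}}(r)\ge\frac{k-1}6>\frac{\sqrt{2r}}6-\frac7{12}.$$

For the upper bound, let $C$ be as in Theorem 5.2, let $z$ be utopian, and let $\varepsilon\le1$. Run Algorithm A on $z-\varepsilon e$ from the initial relaxation, with $\theta:=\varepsilon/(1+\kappa\|C\|)$. If it returned a point, Assumption 2.1(ii) would give $x\in S$ with
$$Cx\le z-\varepsilon e+\kappa\|C\|\theta e<z,$$
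which is impossible. Hence it returns a certificate with $T=1$ and size $O(\varepsilon^{-\Gamma(r)})$. This shows $\gamma(r)\le\Gamma(r)$.

If $m_k\ge3$, then $\binom{k+2}2\le r+k$, and so $k<\sqrt{2r}$. If $m_k\ge4$, then $\binom{k+3}3\le r+k$, and so $k<(6r)^{1/3}$. An index with $m_k=3$ contributes $\frac16$ to $\Gamma(r)$, and an index with $m_k\ge4$ contributes less than $\frac16+\frac13$. This proves the last inequality.

Finally, for $r=3$ we have $m_1=4$ and $m_2=2$, so $\Gamma(3)=1/4$. Case (b) of Theorem 3.3 with $T=1$ gives $\gamma(3)\ge1/4$. □

Table 1 lists the resulting bounds for some small values of $r$.

| $r$ | 3 | 6 | 10 | 15 |
|---|---|---|---|---|
| lower bound on $\gamma_{\mathrm{BT}}(r)$ | $0$ | $1/6$ | $1/3$ | $1/2$ |
| lower bound on $\gamma(r)$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ |
| upper bound $\Gamma(r)$, rounded up | $1/4$ | $0.53$ | $0.83$ | $1.08$ |
| lower bound for one shared relaxation | $1$ | $5/2$ | $9/2$ | $7$ |

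Table 1: Exponents of $1/\varepsilon$ from Theorem 3.3, Theorem 5.3 and Remark 3.5.

## 6 Conclusion

For analytic constraints with a linear error bound and generic linear objectives, we have determined the optimal exponent for the size of individualized box-based relaxations to leading order. It is $\sqrt{2r}/6$, with or without bound tightening, and the bisection rule of [9] attains it within each zone. For many objectives, individualization is thus a large gain over a shared relaxation. It does not, however, make every zone as easy as a generic single-objective problem.

The results describe the limit $\varepsilon\to0$ for a fixed problem, and the constants may be large. We have not determined the lower-order term of the exponent, and for two objectives we only obtain $0\le\gamma(2)\le\Gamma(2)=1/6$. Moreover, the lower bound concerns relaxations of the constraints as they are given. It does not cover reformulations such as the splitting by expression trees suggested in [9, Section 8]. It does show that an exponent bounded independently of $r$ requires a change of the formulation or of the class of relaxations.
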